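# A Least-Squares Proof of the Flow Theorem for Rooted Semimetric Polytopes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $G=(V,E)$ be a finite simple graph with a node $r$, the *root*, adjacent to all the others. Put $V^r=V\setminus\{r\}$, and let $E^r$ be the set of edges not incident with $r$. The *rooted semimetric polytope* $\mathcal M^r(G)\subseteq\mathbb R^E$ is described by

$$
\begin{aligned}
|x_{ri}-x_{rj}|\le x_{ij}&\le\min\{x_{ri}+x_{rj},\;2-x_{ri}-x_{rj}\} && \text{for } ij\in E^r,\\
0\le x_{ri}&\le 1 && \text{for } i\in V^r.
\end{aligned}\tag{1}
$$

The first line consists of the four triangle inequalities on $r,i,j$. It implies the second line except at nodes whose only neighbor is $r$, where the bounds are imposed as in [4, (3) and (12)].

Frangioni, Lodi, and Rinaldi [4, Theorem 3] showed that, for every $c\in\mathbb R^E$, the optimal value of

$$\max\{c\cdot x\mid x\in\mathcal M^r(G)\}\tag{2}$$

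is half that of an explicit minimum cost flow problem. This note gives a short proof of their theorem from first principles.

Two earlier routes lead to results of this kind.

1. The proof sketched in [4] changes variables, applies linear programming duality, and reads the dual as a flow problem on a mixed network. It then makes the network directed by the node duplication of [6, 8].
2. Problem (2) is affinely equivalent to the standard linear relaxation of quadratic 0–1 programming. That relaxation has half-integral vertices [10], and its value is the roof dual of [7]. The roof dual is computed by a maximum flow and a minimum cut in a duplicated network (see [1] and the account in [9]).

Both routes rely on a min-max theorem to produce two solutions of equal value. We produce them directly: minimize a sum of squares over a box, and take the signs of the residuals. One identity then certifies that both solutions are optimal. The only existence result needed is that a continuous function attains its minimum on a box. The proof uses no duality theorem, augmenting paths, or total unimodularity. It also yields the description of the vertices in [4, Theorem 2], which is stated there separately.

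The ingredients have precedents. Averaging the two copies of a flow is the duplication of [6, 8] read backwards, and the identity is complementary slackness written out. Reading a combinatorial optimum from the signs of a minimum norm point is Fujishige's idea for submodular functions [5]. Chambolle [2] gives the corresponding connection between total variation and binary cut problems. A related result for bisubmodular polyhedra is in [11], and [9] links bisubmodularity to roof duality. The contribution here is to apply the sign idea directly to (2), where it reduces to one partial derivative per edge. No cited result is used in the proof.

## 2 Optimizing over the Rooted Polytope by Flows

We first recall the half-integral points considered in [4]; for background on cuts and semimetrics see [3].

**Definition 1.** *Partition $V$ into possibly empty sets $S,T,U$ with $r\in S$, and let $H$ be a set of edges with both ends in $U$. The associated* semicut vector *equals $1$ on $H$ and on the edges between $S$ and $T$, equals $1/2$ on the edges with exactly one end in $U$, and equals $0$ elsewhere. It is* extreme *if it is not a convex combination of other semicut vectors.*

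Fix $c\in\mathbb R^E$ and a linear order on $V^r$. Let $E^r_+=\{e\in E^r\mid c_e>0\}$ and $E^r_-=E^r\setminus E^r_+$, and put

$$d_i=c_{ri}+\sum_{j:\,ij\in E^r}c_{ij}-2\sum_{k<i:\,ki\in E^r_-}c_{ki}\qquad(i\in V^r).\tag{3}$$

The flow problem of [4], called MCFP, has the root and two nodes $i,i'$ for each $i\in V^r$. It is

$$\min\ \sum_{i\in V^r}(u_{ri}+u_{ri'})+\sum_{ij\in E^r_+}(v_{ij'}+v_{ji'})$$

subject to, for every $i\in V^r$,

$$u_{ri}+\sum_{j:\,ij\in E^r_+}v_{ij'}+\sum_{k<i:\,ki\in E^r_-}w_{ki}-\sum_{k>i:\,ik\in E^r_-}w_{ik}-q_{ir}=d_i,\tag{4}$$

$$-u_{ri'}-\sum_{j:\,ij\in E^r_+}v_{ji'}-\sum_{k<i:\,ki\in E^r_-}w_{k'i'}+\sum_{k>i:\,ik\in E^r_-}w_{i'k'}+q_{i'r}=-d_i.\tag{5}$$

All variables are nonnegative. The two variables of an edge $ij\in E^r$ with $i<j$ are $v_{ij'},v_{ji'}$ if $ij\in E^r_+$, and $w_{ij},w_{i'j'}$ if $ij\in E^r_-$. Each of them is at most $2|c_{ij}|$.

**Theorem 1.** *For every $c\in\mathbb R^E$, the minimum in MCFP is attained and equals twice the maximum in (2). That maximum is attained at a semicut vector.*

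**Corollary 1.** *The vertices of $\mathcal M^r(G)$ are exactly the extreme semicut vectors.*

Both statements are proved in full in the Appendix. The least-squares problem that appears there serves the proof only; we make no claim that it is a faster way to solve (2).

## References

1. E. Boros and P. L. Hammer, *Pseudo-Boolean optimization*, Discrete Applied Mathematics, 123 (2002), pp. 155–225.
2. A. Chambolle, *Total variation minimization and a class of binary MRF models*, in EMMCVPR 2005, vol. 3757 of Lecture Notes in Computer Science, Springer, 2005, pp. 136–152.
3. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.
4. A. Frangioni, A. Lodi, and G. Rinaldi, *Optimizing over semimetric polytopes*, in Integer Programming and Combinatorial Optimization (IPCO 2004), Springer, 2004. Our numbering and comparison refer to this version. See also *New approaches for optimizing over the semimetric polytope*, Mathematical Programming, 104 (2005), pp. 375–388.
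5. S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.
6. D. Fulkerson, A. Hoffman, and M. McAndrew, *Some properties of graphs with multiple edges*, Canadian Journal of Mathematics, 17 (1965), pp. 166–177.
7. P. L. Hammer, P. Hansen, and B. Simeone, *Roof duality, complementation and persistency in quadratic 0–1 optimization*, Mathematical Programming, 28 (1984), pp. 121–155.
8. D. Hochbaum, *Monotonizing linear programs with up to two nonzeroes per column*, Operations Research Letters, 32 (2004), pp. 49–58.
9. V. Kolmogorov, *Generalized roof duality and bisubmodular functions*, arXiv:1005.2305.
10. M. Padberg, *The Boolean quadric polytope: some characteristics, facets and relatives*, Mathematical Programming, 45 (1989), pp. 139–172.
11. M. H. H. Schoot Uiterkamp, *A characterization of simultaneous optimization, majorization, and (bi)submodular polyhedra*, arXiv:2201.06596.

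## Appendix

**Proof of Theorem 1.** For $x\in\mathbb R^E$ write $p_i=x_{ri}$. To each edge $e=ij\in E^r$ with $i<j$ attach a vector $b_e\in\mathbb R^{V^r}$, a number $\varepsilon_e$, and the slacks $\alpha_e,\beta_e$ of two of its triangle inequalities:

| | $b_e\cdot y$ | $\varepsilon_e$ | $\alpha_e$ | $\beta_e$ |
|---|---|---|---|---|
| $e\in E^r_+$ | $y_j+y_i$ | $1$ | $2-p_i-p_j-x_e$ | $p_i+p_j-x_e$ |
| $e\in E^r_-$ | $y_j-y_i$ | $0$ | $x_e+p_i-p_j$ | $x_e-p_i+p_j$ |

Sums over $i$ range over $V^r$, and sums over $e$ range over $E^r$. In this notation (3) reads $d=(c_{ri})_{i}+\sum_e|c_e|\,b_e$.

*The identity.* Take a feasible flow. Let $u_i=(u_{ri}+u_{ri'})/2$ and $q_i=(q_{ir}+q_{i'r})/2$, and let $f_e$ be the average of the two variables of $e$. Half the difference of (4) and (5) gives

$$u-q=d-\sum_e f_eb_e,\qquad u,q\ge0,\qquad 0\le f_e\le2|c_e|,\tag{6}$$

and the flow has cost $2\sum_iu_i+2\sum_e\varepsilon_ef_e$. Conversely, every solution of (6) comes from a feasible flow: give both copies of each variable the same value.

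For any feasible flow and any $x$,

$$\text{cost}-2\,c\cdot x=2\sum_i\big[u_i(1-p_i)+q_ip_i\big]+\sum_e\big[f_e\alpha_e+(2|c_e|-f_e)\beta_e\big].\tag{7}$$

Indeed, by the table, the bracket of the edge $e$ equals

$$2\big[\varepsilon_ef_e-c_ex_e+(|c_e|-f_e)\,b_e\cdot p\big].$$

By (6) and the formula for $d$, the brackets of the nodes add up to

$$\sum_iu_i-(u-q)\cdot p=\sum_iu_i-\sum_ic_{ri}p_i-\sum_e(|c_e|-f_e)\,b_e\cdot p.$$

The terms in $b_e\cdot p$ cancel, which proves (7).

If $x\in\mathcal M^r(G)$, every product on the right of (7) is nonnegative, so $\text{cost}\ge2\,c\cdot x$. It remains to find a flow and a point of $\mathcal M^r(G)$ for which all these products vanish.

*The construction.* Choose $f$ in the box $0\le f_e\le2|c_e|$ so as to minimize $\|a\|^2$, where

$$a=d-\sum_ef_eb_e .$$

With $s_i=\operatorname{sign}a_i\in\{-1,0,1\}$, put

$$u_i=\max\{a_i,0\},\qquad q_i=\max\{-a_i,0\},\qquad p_i=\frac{1+s_i}{2}.$$

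Then (6) holds, and $u_i(1-p_i)=q_ip_i=0$ for every $i$.

Since $0\le p\le1$, the interval that (1) allows for each $x_e$ is nonempty. Take $x_e$ to be its upper end if $e\in E^r_+$, and its lower end if $e\in E^r_-$. Then $x\in\mathcal M^r(G)$, and the table gives

$$\min\{\alpha_e,\beta_e\}=0,\qquad \beta_e-\alpha_e=b_e\cdot s .$$

The sign function is odd and nondecreasing. Hence, if $b_e\cdot s=s_j\pm s_i$ is nonzero, then $b_e\cdot a=a_j\pm a_i$ is nonzero and has the same sign. Moreover, $\partial\|a\|^2/\partial f_e=-2\,b_e\cdot a$. The minimality of $\|a\|^2$ therefore gives

$$\beta_e>0\ \Rightarrow\ b_e\cdot a>0\ \Rightarrow\ f_e=2|c_e|,\qquad\qquad \alpha_e>0\ \Rightarrow\ b_e\cdot a<0\ \Rightarrow\ f_e=0 .$$

So the right side of (7) is zero. Thus the flow and $x$ are both optimal, and $\text{cost}=2\,c\cdot x$.

*The semicut.* Given any $p\in\{0,\frac12,1\}^{V^r}$, let $S,T,U$ be the sets where $p$ equals $0,1,\frac12$, respectively, and add $r$ to $S$. The interval that (1) allows for $x_{ij}$ is $[0,1]$ if $i,j\in U$, and the single point $|p_i-p_j|$ otherwise. The semicut vectors are therefore exactly the points of $\mathcal M^r(G)$ for which $p$ is half-integral and each $x_e$, $e\in E^r$, is an end of its interval. The point constructed above is one of them. ∎

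**Proof of Corollary 1.** By the last paragraph, all semicut vectors lie in $\mathcal M^r(G)$. Each vertex is the unique maximizer of some linear function, so it is a semicut vector by Theorem 1. Hence $\mathcal M^r(G)$ is the convex hull of the finitely many semicut vectors, and its vertices are those that are not convex combinations of the others. ∎
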